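# Minimax rates for the density-weighted kernel matrix in dimension reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, He, Lu and Wen (2018) estimate the central subspace from a density-weighted kernel matrix and obtain the root-$n$ rate when the response density is twice differentiable. We determine how far this rate extends. We take a bounded response and predictors of fixed dimension that satisfy moment conditions. The response density, which may be unbounded, and its product with the inverse regression curve lie in a large ball of the Besov space $B^s_{r,\infty}$, where $0<s<1$ and $s>1/r-1/3$. Uniform root-$n$ estimation of the matrix is possible if and only if $s\ge 1/4$ and $s>1/r-1/5$. We find the exact order of the minimax risk for all $(s,r)$ off one curve, on which our bounds differ by at most a factor $\log n$. There are four regimes. One is governed by triple coincidences among the responses, and its rate contains a fractional power of $\log n$ although the functional is a polynomial.

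*Key words and phrases.* Besov space, central subspace, cubic functional, minimax lower bound, moment matching.

## 1 Introduction

Regression with many predictors becomes manageable when the response depends on a few linear combinations of them. For a predictor $X\in\mathbb R^p$ and a scalar response $Y$, sufficient dimension reduction (Cook, 1998) looks for a $p\times d$ matrix $B$ such that

$$Y\perp\!\!\!\perp X\mid B^\top X. \tag{1.1}$$

The smallest column space of such a matrix is the central subspace $S_{Y|X}$. Under the linearity condition of Li (1991), inverse regression methods estimate directions in this subspace by the eigenvectors of a kernel matrix.

Zhang, He, Lu and Wen (2018) build a kernel matrix from the vectors $E\{(X-EX)K_h(Y-y)\}$, where $K_h$ is a kernel with bandwidth $h$. Let $g$ be the density of $Y$ and let $\Sigma_X=\operatorname{Var}(X)$. The matrix that they estimate is

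$$V_B=\Sigma_X^{-1}\Big\{\int q(y)q(y)^\top g(y)\,dy\Big\}\Sigma_X^{-1},\qquad q(y)=g(y)E(X-EX\mid Y=y). \tag{1.2}$$

They give root-$n$ limit laws for the matrix and its eigenvalues, assuming among other things that $g$ has a bounded second derivative. Compared with sliced inverse regression, (1.2) carries the extra weight $g^2$. It is therefore cubic in the density and sensitive to its peaks.

The closest earlier work concerns $\int g^3$. Following Bickel and Ritov (1988), Birgé and Massart (1995) proved the lower bound $n^{-4s/(4s+1)}$ for smoothness $s<1/4$, and Kerkyacharian and Picard (1996) attained it with Haar expansions. See also Tchetgen et al. (2008), and Mukherjee, Tchetgen Tchetgen and Robins (2015) for adaptation. Goldenshluger and Lepski (2022, Section 4.2) summarize the known rate for compactly supported densities as $n^{-1/2}+n^{-4s/(4s+1)}$, when smoothness is measured in $L^r$ with $r\ge3$. Their own upper bound for $\|g\|_3$ on an unbounded domain assumes a bound on $\|g\|_5$ or a stronger norm. The spike rate found below is the cube of one of their rates.

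In this paper we cover all $1\le r\le\infty$ with no separate bound on the size of $g$. Two further regimes appear for $r<3$. In the first, the hardest alternative is a spike that the sample may miss. In the second, it consists of many spikes whose masses agree in all moments of order four up to a multiple of $\log n$. The difference in their third moments is hidden among accidental triples of nearby responses. This regime occupies a narrow open set of parameters, where the rate is polynomially slower than both the classical rate and the spike rate. To our knowledge, the classification is new even for $\int g^3$.

Several of our tools are borrowed. The Haar expansion of the cube, and its truncation along a hyperbola, follow Kerkyacharian and Picard (1996). The duality between moment matching and polynomial approximation is used as in Lepski, Nemirovski and Spokoiny (1999) and Wu and Yang (2019). Our alternating weights resemble those of Orlitsky, Suresh and Wu (2016).

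Section 2 gives the estimator and the theorems. Section 3 presents the models behind the lower bounds, and Section 4 discusses what remains open. The proofs are in the Appendix.

## 2 Methodology development

### 2.1 The population level

Fix $1\le d\le p$, $0<s<1$, $1\le r\le\infty$ and $L>0$. We write $|\cdot|$ for the Euclidean norm of a vector or matrix. For a function $f$ on $\mathbb R$, let

$$\|f\|_{s,r}=\|f\|_r+\sup_{t>0}t^{-s}\|f(\cdot+t)-f\|_r .$$

Let $\mathcal P$ be the class of laws of $(X,Y)$ that satisfy the following conditions.

- **(B1)** The central subspace has dimension $d$ and basis $B$, and $E(X\mid B^\top X)$ is affine in $B^\top X$.
- **(B2)** $E(|X|^2\mid Y)\le L$ almost surely, $E|X|^4\le L$ and $\Sigma_X\ge L^{-1}I_p$.
- **(B3)** The density $g$ vanishes outside $[0,1]$. The norm $\|\cdot\|_{s,r}$ of $g$, and of each coordinate of $q$, is at most $L$.

Put

$$\sigma=s+1-1/r,\qquad \gamma=3\sigma-2 .$$

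We assume throughout that $\gamma>0$, that is, $s>1/r-1/3$. This makes $V_B$ bounded on $\mathcal P$. Otherwise (B3) allows a singularity $|y-1/2|^{-1/3}$, and the integral in (1.2) can diverge. For $n$ i.i.d. observations, the minimax risk is

$$\mathcal R_n=\inf_{\hat V}\sup_{\mathcal P}\{E|\hat V-V_B|^2\}^{1/2}.$$

Define

$$\alpha_1=\min\Big\{\frac12,\frac{4s}{4s+1}\Big\},\qquad \alpha_2=\frac{\gamma}{\sigma},\qquad \alpha_3=\frac{\gamma}{2(\sigma-1/r)} .$$

We use $\alpha_3$ only when $r\sigma>2$, in which case $\alpha_3<\alpha_2$. Let $\mathcal T$ be the set of pairs $(s,r)$ with $r\sigma>2$ and $\alpha_3<\alpha_1$. Clearing denominators gives

$$\mathcal T=\Big\{(s,r):\ s<\frac18,\quad \frac{1-s+4s^2}{3-4s}<\frac1r<\frac{1+s}{3}\Big\}.$$

On $\mathcal T$ we have $8/3<r<3$ and $\alpha_3<1/3$. The rate is

$$\varphi_n=\begin{cases}n^{-\alpha_3}(\log n)^{-(3-r)/(r\sigma-1)},&(s,r)\in\mathcal T,\\[2pt] n^{-\alpha_1}+n^{-\alpha_2},&(s,r)\notin\mathcal T.\end{cases} \tag{2.1}$$

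Let $\mathcal E$ be the curve bounding the spike regime. It consists of the pairs outside $\mathcal T$ for which either $\alpha_2=\alpha_1$, or $\alpha_2<\alpha_1$ and $r\sigma=2$. Positive constants $c$ and $C$ depend only on $(p,d,s,r,L)$.

### 2.2 Estimation procedures and asymptotic results

The integral in (1.2) is a polynomial in $EX$ and in the integrals $\int f_1f_2f_3$, where each factor is $g$ or a coordinate of $gE(X\mid Y)$. By polarization, it suffices to estimate

$$\Theta=\int f^3,\qquad f(y)=g(y)E(Z\mid Y=y),$$

for finitely many fixed affine functions $Z$ of $X$. We describe the estimator when

$$2\le r\le3,\qquad \sigma<11/12. \tag{2.2}$$

Step 1.1 of the Appendix reduces all other pairs to this case.

Let $\nu=n/10$. From the data, form five independent samples, numbered $0,\dots,4$, with independent Poisson$(\nu)$ sizes. If the sizes add up to more than $n$, return zero. Let $N_I^{(l)}$ count the responses of sample $l$ in the interval $I$. A dyadic subinterval of $[0,1)$ has *level* $k$ if its length is $2^{-k}$. Put

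$$k_0=\lceil\log_2\nu\rceil,\qquad k_1=\lceil\sigma^{-1}\log_2\nu\rceil,\qquad w_k=2^{(k_0-k)/(1-\sigma)},\qquad M_k=\nu w_k^\sigma .$$

An interval of level $k\ge k_0$ is *light* if $N_I^{(0)}\le12$ or $k\ge k_1$. The maximal light intervals are the *leaves*. They partition $[0,1)$, and their dyadic subintervals are exactly the light intervals.

From now on, $f_j$ denotes the average of $f$ over the intervals of level $j$, and $\delta_j=f_{j+1}-f_j$. For $I$ of level $k$, set

$$F_I=\int_I f_k^3,\qquad G_{I,j}=\int_I f_k\delta_j^2,\qquad H_{I,j}=\int_I\delta_k\delta_j^2 .$$

For $j\ge k$ we have $\int_I(f_{j+1}^3-f_j^3)=3\int_If_j\delta_j^2$. Hence, with $k$ always the level of $I$,

$$\Theta=\sum_{I\text{ leaf}}\Big(F_I+3\sum_{j\ge k}G_{I,j}\Big)+3\sum_{I\text{ light}}\sum_{j>k}H_{I,j}. \tag{2.3}$$

On an interval $J$ of level $j$, each sample estimates $f_j$ by $2^j\nu^{-1}\sum_iZ_i1\{Y_i\in J\}$. Using samples 1, 2 and 3 for the three factors gives unbiased estimators $\hat F_I$, $\hat G_{I,j}$ and $\hat H_{I,j}$. Our estimator is

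$$\hat\Theta=\sum_{I\text{ leaf}}\Big(\hat F_I+3\sum_{j\ge k}1\{2^jw_k\le M_k^{2/(4s+1)}\}\hat G_{I,j}\Big)+3\sum_{I\text{ light}}\sum_{j>k}W_{I,j}\hat H_{I,j}. \tag{2.4}$$

If $r\sigma\le2$, all the weights $W_{I,j}$ are zero. If $r\sigma>2$, let $\Lambda=\log n$ on $\mathcal T$ and $\Lambda=1$ elsewhere, and put

$$\theta=\frac{3-r+s(4-r)}2,\qquad \epsilon=\frac{\gamma}{36},\qquad z_i=\big(n^{r-3/2}\Lambda^{r-3}2^{-\theta i}\big)^{1/(r\sigma-1)}. \tag{2.5}$$

With $i=j-k$ and $z=2^{(j+k)/2}$, take

$$W_{I,j}=\begin{cases}1,& z\le z_i,\\ W(N_I^{(4)}),&(s,r)\in\mathcal T,\ z_i<z\le z_in^\epsilon,\ 2^i\le n^\epsilon,\\ 0,&\text{otherwise},\end{cases}$$

where

$$W(m)=1-\frac{(-\epsilon\log n)^m\,m!}{(2m+1)!}.$$

Finally, truncate each $\hat\Theta$ and the sample mean at the bounds implied by (B2) and (B3). Raise the eigenvalues of the sample covariance matrix to at least $1/L$. Substitution in (1.2) gives the estimator $\hat V$.

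**Theorem 2.1.** *Under (B1)–(B3) with $\gamma>0$, for all large $n$,*

$$\sup_{\mathcal P}\{E|\hat V-V_B|^2\}^{1/2}\le\begin{cases}C\varphi_n,&(s,r)\notin\mathcal E,\\ C\varphi_n\log n,&(s,r)\in\mathcal E.\end{cases}$$

**Theorem 2.2.** *If $\gamma>0$ and $L\ge L_0(p,d,s,r)$, then $\mathcal R_n\ge c\varphi_n$ for all large $n$. If moreover $\sigma=4/5$, then $\mathcal R_n\ge c(\log n/n)^{1/2}$. Both bounds hold even when $X\sim N(0,I_p)$ and $S_{Y|X}$ is known.*

For large $L$, therefore, $\mathcal R_n\asymp\varphi_n$ off $\mathcal E$. Since $\alpha_2>1/2$ exactly when $\sigma>4/5$, we also have, including on $\mathcal E$,

$$\mathcal R_n=O(n^{-1/2})\quad\Longleftrightarrow\quad s\ge\frac14\ \text{ and }\ s>\frac1r-\frac15 . \tag{2.6}$$

The proofs give the same rates for estimating $\int g^3$ from the responses alone.

Call an estimator *third-order* if it is a sum of integrable terms, each depending on at most three observations. The estimator of Zhang et al. (2018) is of this type for every kernel and every nonrandom bandwidth, when the mean and covariance of $X$ are treated as known. The next result is a cubic counterpart of the suboptimality of quadratic rules found by Cai and Low (2005).

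**Theorem 2.3.** *If $\gamma>0$ and $L\ge L_0$, then for all large $n$ every third-order estimator has maximal root mean squared error at least $c\,n^{-3\gamma/(2+2\gamma)}$ over the laws in $\mathcal P$ with $X\sim N(0,I_p)$.*

This exponent equals $\gamma/\{2(\sigma-1/3)\}$. It is smaller than $\alpha_2$, and on $\mathcal T$ it is smaller than $\alpha_3$. Third-order estimators thus lose a power of $n$ in both the spike regime and $\mathcal T$. They cannot be uniformly root-$n$ consistent unless $s\ge1/r-1/6$.

Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $V_B$, and let $\beta_1$ be a leading unit eigenvector. For $d\ge2$, let $\mathcal P'$ be the subclass of $\mathcal P$ on which $\lambda_d\ge1/L$ and $\lambda_1-\lambda_2\ge1/L$.

**Theorem 2.4.** *Let $\gamma>0$ and let $L$ be large enough.*

1. *The bounds of Theorems 2.1 and 2.2 hold for estimating $(\lambda_1,\dots,\lambda_p)$ over $\mathcal P$.*
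2. *For $d\ge2$, they also hold for estimating $\beta_1\beta_1^\top$ over $\mathcal P'$.*
3. *The projection onto $S_{Y|X}$ can be estimated with risk $O(n^{-1/2})$ over $\mathcal P'$.*

Theorem 2.5 of Zhang et al. (2018) treats the component of an estimated direction orthogonal to $S_{Y|X}$. When (2.6) fails, Theorem 2.4 shows that locating a direction inside the subspace is strictly harder than locating the subspace.

## 3 Examples

**Example 1.** All our lower bounds use the following model. Let $X\sim N(0,I_p)$. Let $v_0,\dots,v_d$ be unit vectors forming a regular simplex centered at zero, so that $v_a^\top v_{a'}=-1/d$ for $a\ne a'$. Draw $A\in\{0,\dots,d\}$ with $P(A=a\mid X)$ proportional to $\exp(v_a^\top X)$. Independently, draw $U_a$ from densities $\phi_a$ on $(0,1)$, and set

$$Y=(A+U_A)/(d+1).$$

The central subspace is the span of the $v_a$. By symmetry, $A$ is uniform and $E(X\mid A=a)=c_dv_a$. Here $c_d>0$, because $P(A=a\mid X=x)$ increases strictly in the direction $v_a$. On the $a$th subinterval, $g(y)=\phi_a\{(d+1)y-a\}$ and $q=c_dv_ag$. Therefore

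$$V_B=\frac{c_d^2}{d+1}\sum_{a=0}^d\Phi_av_av_a^\top,\qquad \Phi_a=\int\phi_a^3\ge1. \tag{3.1}$$

Fix smooth densities $\phi_*,\phi_1,\dots,\phi_d$ with compact support in $(0,1)$, such that $\phi_*=1$ on $[1/4,3/4]$. Call a function $u$ *admissible* if it vanishes outside $[1/4,3/4]$ and satisfies

$$u\ge-1/2,\qquad 0\le\int u\le1,\qquad \|u\|_{s,r}\le1 .$$

We take $\phi_0=(\phi_*+u)/(1+\int u)$. For large $L$, all the resulting laws belong to $\mathcal P$.

**Example 2.** Table 1 evaluates the theorems at one pair from each regime. In the last row, the classical exponent is $11/55$, the spike exponent is $11/57$, and the true exponent is $11/58$.

**Table 1** *Minimax rates and lower bounds for third-order estimators*

| $(s,r)$ | Regime | Minimax rate | Third-order lower bound |
|---|---|---|---|
| $(5/16,\ 2)$ | parametric | $n^{-1/2}$ | $n^{-21/46}$ |
| $(1/16,\ 3)$ | classical | $n^{-1/5}$ | $n^{-1/5}$ |
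| $(1/4,\ 2)$ | spike | $n^{-1/3}$ | $n^{-3/10}$ |
| $(1/16,\ 20/7)$ | triple coincidence | $n^{-11/58}(\log n)^{-4/29}$ | $n^{-33/182}$ |

## 4 Discussion and further research

For a bounded response, (2.6) gives the smoothness needed for root-$n$ estimation of the density-weighted kernel matrix. We have not determined the power of $\log n$ on $\mathcal E$. Our estimator uses $(s,r,L)$, and we prove risk bounds but no limit law, so adaptation and efficiency remain open.

Singularities stronger than those treated here also arise in simple models. In models (3.2) and (3.3) of Zhang et al. (2018), the response density is at least a multiple of $(1-y^2)^{-1/2}$ and is not in $L^3$. Such laws lie outside both their conditions and ours, and call for a different weight.

## Appendix

### A.1 Proof of Theorem 2.1

**Proof.** The five sample sizes add up to more than $n$ with probability at most $e^{-cn}$. Because of the final truncation, we may work with exact Poisson samples. The sample mean and covariance have risk $O(n^{-1/2})$, and the final substitution is Lipschitz. It remains to bound $\|\hat\Theta-\Theta\|_P$, where $\|\cdot\|_P$ is the $L^2(P)$ norm.

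*Step 1.1: reduction to (2.2).* We have $|f|\le Cg$ and $\|f\|_{s,r}\le C$. Jensen's inequality gives $\|f-f_j\|_r\le C2^{-js}$. Comparing norms of step functions, we get

$$\|\delta_j\|_t+\|g_{j+1}-g_j\|_t\le C2^{-j\min\{s,\ \sigma-1+1/t\}},\qquad 1\le t\le\infty. \tag{A.1}$$

In particular, $\|g\|_3\le C$ and (2.3) converges absolutely. We use smoothness only through (A.1), which remains true if $s$ or $\sigma$ is lowered and $r$ is redefined by $1/r=1+s-\sigma$. Apply the first of the following replacements that is applicable.

- If $s\ge1/4$ and $\sigma>4/5$, use $s=1/4$ and replace $\sigma$ by $\min(\sigma,5/6)$. The new pair has $\alpha_1=1/2<\alpha_2$.
- If $r>3$, then $s<1/4$. Keep $s$ and use $r=3$. The new pair has the same $\alpha_1$, and $\alpha_1<\alpha_2$.
- If $r<2$, then $\sigma\le4/5$. Keep $\sigma$ and use $r=2$, $s=\sigma-1/2$. The new pair has the same $\alpha_2$. If $\sigma<4/5$, it satisfies $\alpha_2<\min(1/2,2s)\le\alpha_1$ and $r\sigma<2$. If $\sigma=4/5$, both pairs lie in $\mathcal E$ and have $\alpha_1=\alpha_2=1/2$.

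None of these pairs lies in $\mathcal T$, and in each case the theorem for the new pair implies it for the old one. The new pairs, and all pairs not replaced, satisfy (2.2). We assume (2.2) from now on.

*Step 1.2: second moments.* Let $\mu_I=\nu\int_Ig$, and let $\chi_I$ be the indicator that $I$ is light. By (A.1), $\|g_k\|_\infty\le C2^{k(1-\sigma)}$, so $\mu_I\le C$ at levels $k\ge k_1$. At lower levels we use the Poisson lower tail. In both cases,

$$E\chi_I\le C(1+\mu_I)^{-3}. \tag{A.2}$$

Let $S_I^{(l)}=\sum_i|Z_i|1\{Y_i\in I\}$ in sample $l$. By (B2), its mean is at most $C\mu_I$ and its second moment is at most $C\mu_I(1+\mu_I)$. Both $|\hat G_{I,j}|$ and $|\hat H_{I,j}|$ are bounded by

$$2^{k+j}\nu^{-3}S_I^{(1)}\sum_{J}S_J^{(2)}S_J^{(3)},$$

where $J$ runs over the subintervals of $I$ of level $j$. The same bound holds for $|\hat F_I|$ with $j=k$. By independence, the sum over $J$ has second moment at most $C(1+\mu_I)^2\sum_J\mu_J^2$. The inequalities of Jensen and Hölder give $\mu_I\sum_J\mu_J^2\le\nu^32^{-k-j}\int_Ig^3$. Each of the three estimators therefore has second moment at most

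$$C(1+\mu_I)^3\,2^{k+j}\nu^{-3}\int_Ig^3. \tag{A.3}$$

Given sample 0, terms attached to different intervals of one level are independent.

*Step 1.3: the leaves of a given level.* Fix $k_0\le k\le k_1$ and write $w=w_k$. For $y$ in an interval $I$ of level $k$, let $\pi_k(y)=(1+\mu_I)^3P(I\text{ is a leaf})$. We claim that

$$\pi_k\le C,\qquad \int\pi_k\le Cw,\qquad \int\pi_kg^3\le Cw^\gamma. \tag{A.4}$$

The first bound follows from (A.2), and it gives the other two when $k=k_0$. For $k>k_0$, the parent $I'$ of a leaf contains at least 13 responses of sample 0. This event has probability at most $\mu_{I'}^{13}$, so

$$\pi_k\le C\min(1,\ w^{1-\sigma}g_{k-1})^{13}.$$

Choose $l$ with $2^{-l}\asymp w$. Since $1-\sigma>1/13$, (A.1) gives

$$\|g_l\|_{13}^{13}\le Cw^{1-13(1-\sigma)},\qquad \|g_l\|_\infty\le Cw^{\sigma-1},\qquad \|g-g_l\|_3^3\le Cw^\gamma .$$

Split $g=g_l+(g-g_l)$ and average both parts at level $k-1$. Averaging contracts every $L^t$ norm, so

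$$\int\pi_k\le Cw^{13(1-\sigma)}\|g_l\|_{13}^{13}+Cw^{3(1-\sigma)}\|g-g_l\|_3^3\le Cw .$$

Then $\int\pi_kg^3\le C\|g_l\|_\infty^3w+C\|g-g_l\|_3^3\le Cw^\gamma$. This proves (A.4).

*Step 1.4: the terms $F$ and $G$.* We have $2^k\asymp\nu w_k^{\sigma-1}$ and $M_k\ge c$. By (A.3) and (A.4), the terms $\hat F_I-F_I$ for the leaves of level $k$ have a sum with norm at most $Cw_k^\gamma M_k^{-1/2}$. For each $j$, the terms $\hat G_{I,j}-G_{I,j}$ have a sum with norm at most $Cw_k^\gamma(2^jw_k)^{1/2}/M_k$.

For an omitted $j$, use $|f_k|\le Cw_k^{\sigma-1}\mu_I$ on $I$. Minkowski's inequality, followed by Hölder's inequality with exponents $r/2$ and $r/(r-2)\ge3$, gives

$$\Big\|\sum_{\text{leaves of level }k}G_{I,j}\Big\|_P\le Cw_k^{\sigma-1}\int\pi_k^{1/2}\delta_j^2\le Cw_k^{\sigma-2/r}2^{-2js}=Cw_k^\gamma(2^jw_k)^{-2s}.$$

Sum these geometric series in $j$ on the two sides of the cutoff in (2.4). The total error from $F$ and $G$ is at most

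$$C\sum_{k=k_0}^{k_1}w_k^\gamma M_k^{-\alpha_1}\le Cn^{-\alpha_1}\sum_{k=k_0}^{k_1}w_k^{\sigma(\alpha_2-\alpha_1)} .$$

The $w_k$ decrease geometrically from 1 to order $n^{-1/\sigma}$. The error is therefore at most $C(n^{-\alpha_1}+n^{-\alpha_2})$, with an extra factor $\log n$ if $\alpha_1=\alpha_2$.

*Step 1.5: the terms $H$.* Fix $k<j$, and recall that $i=j-k$ and $z=2^{(j+k)/2}$. For fixed $i$, the values of $z$ form a geometric progression. The sums over $I$ below run over the intervals of level $k$ with $\mu_I>0$.

On $I$ we have $|\delta_k|\le C2^k\mu_I/n$. Hence

$$\sum_I\mu_I^{r-3}|H_{I,j}|\le C(2^k/n)^{3-r}\|\delta_k\|_r^{r-2}\|\delta_j\|_r^2\le Cn^{r-3}z^{2-r\sigma}2^{-\theta i}. \tag{A.5}$$

Also $\sum_I|H_{I,j}|\le\|\delta_k\|_3\|\delta_j\|_3^2\le Cz^{-\gamma}2^{-\gamma i/6}$. By (A.2) and Minkowski's inequality, omitting the pair $(k,j)$ costs

$$\Big\|\sum_I\chi_IH_{I,j}\Big\|_P\le C\min\{n^{r-3}z^{2-r\sigma}2^{-\theta i},\ z^{-\gamma}2^{-\gamma i/6}\}. \tag{A.6}$$

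Suppose that $r\sigma\le2$, so that every pair is omitted. Use the first bound for $z\le n^{1/\sigma}$ and the second for larger $z$. Since $\theta>0$, the total is at most $Cn^{-\alpha_2}$, with an extra factor $\log n$ if $r\sigma=2$.

Now suppose that $r\sigma>2$, and put

$$\Delta=z_0n^{-3/2}=n^{-\alpha_3}\Lambda^{-(3-r)/(r\sigma-1)} .$$

The definition (2.5) gives

$$(n\Lambda)^{r-3}z_i^{2-r\sigma}2^{-\theta i}=z_in^{-3/2},\qquad \sum_{i\ge1}z_in^{-3/2}\le C\Delta. \tag{A.7}$$

A pair with weight one has error at most $Czn^{-3/2}$, by (A.2) and (A.3). Such pairs contribute at most $C\Delta$ in total. Off $\mathcal T$ we have $\Lambda=1$, and the other pairs contribute at most $C\Delta$ by (A.6) and (A.7).

On $\mathcal T$, a pair with weight zero has $z>z_i$, and either $z>z_in^\epsilon$ or $2^i>n^\epsilon$. By (A.6) and (A.7), these pairs contribute at most

$$C\Lambda\Delta\{n^{-\epsilon(r\sigma-2)}+n^{-\epsilon\theta/(r\sigma-1)}\}=o(\Delta).$$

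*Step 1.6: the alternating weights.* It remains to treat the pairs with weights $W(N_I^{(4)})$, which occur only on $\mathcal T$. If $N$ is Poisson$(\mu)$, then

$$1-EW(N)=e^{-\mu}\sum_{m\ge0}\frac{(-\epsilon\Lambda\mu)^m}{(2m+1)!}=e^{-\mu}\,\frac{\sin\sqrt{\epsilon\Lambda\mu}}{\sqrt{\epsilon\Lambda\mu}} .$$

Since $0<3-r<1/2$, the absolute value of this expression is at most $C(\Lambda\mu)^{r-3}$. By (A.5) and (A.7), the total bias of these pairs, given sample 0, is at most $C\Delta$.

Next, $W(0)=0$ and $|W|\le2n^\epsilon$. As $\gamma<1$, it follows that $EW(N)^2\le4n^{2\epsilon}\mu^\gamma$. Also $\|g\|_{3+\gamma}\le C$ by (A.1). By (A.2) and (A.3), the expected conditional variance for one pair is at most

$$Cn^{2\epsilon}z^2n^{-3}\int(n2^{-k}g_k)^\gamma g^3\le Cn^{4\epsilon}\Delta^2(n2^{-k})^\gamma .$$

On $\mathcal T$ we have $\theta<1/4$ and, because $\alpha_3<1/3$, also $z_0\ge cn^{7/6}$. Thus $2^k=z2^{-i/2}\ge z_02^{-i}\ge cn^{7/6-\epsilon}$. The last display is then at most $C\Delta^2n^{5\epsilon-\gamma/6}=C\Delta^2n^{-\epsilon}$. There are $O(\log^2n)$ such pairs, so their total stochastic error is $o(\Delta)$.

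On $\mathcal T$, the term $\Delta=\varphi_n$ dominates the error in Step 1.4 by a power of $n$. Off $\mathcal T$, if $r\sigma>2$, then $\Delta\le n^{-\alpha_1}$. The extra logarithms in Steps 1.4 and 1.5 affect the leading term only on $\mathcal E$. This proves Theorem 2.1. $\square$

### A.2 Proof of Theorem 2.2

**Proof.** *Step 2.1: reduction to testing.* In Example 1, the trace of $V_B$ is a nonconstant affine function of $\Phi_0$. It suffices to bound the risk for $\Phi_0$.

In this proof let $\nu=2n$, and observe a Poisson process with intensity $\nu(\phi_*+u)$. For admissible $u$, it has at least $n$ points with probability tending to one uniformly. Given their number, the points in random order are i.i.d. with density $\phi_0$. From them we can simulate $n$ observations from Example 1. Put

$$\Psi(u)=\int(\phi_*+u)^3=\Psi(0)+3\int u+3\int u^2+\int u^3 .$$

Then $\Phi_0=\Psi(u)/(1+\int u)^3$, and $\Psi$ is bounded on admissible functions.

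Suppose that two sequences of priors on $u$ have the following properties, for some nonrandom $a_n$, $t_n$ and $\Delta_n$.

1. With prior probability tending to one, $u$ is admissible and $\int u=a_n+o(\Delta_n)$.
2. With prior probability tending to one, $\Psi(u)\le t_n$ under the first prior and $\Psi(u)\ge t_n+c\Delta_n$ under the second.
3. The two mixture laws of the process are at total variation distance at most $1/2$.

The values of $\Phi_0$ are then separated by a multiple of $\Delta_n$. The two error probabilities of any test add up to at least $1/2$. Hence every estimator errs by a multiple of $\Delta_n$ with probability at least $1/4-o(1)$ for some admissible $u$, and $\mathcal R_n\ge c\Delta_n$.

Below, $\tau>0$ is a small constant, and $C$ does not depend on $\tau$. For two fixed perturbations, the chi-square divergence between the processes is

$$\exp\Big\{\nu\int\frac{(u_1-u_0)^2}{1+u_0}\Big\}-1. \tag{A.8}$$

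*Step 2.2: the bound $n^{-\alpha_1}$.* This step is classical. Let $\psi\ne0$ be smooth, supported in $(1/4,3/4)$ and odd about $1/2$. By (A.8), the pair $u_0=\tau\psi$, $u_1=\tau(1+n^{-1/2})\psi$ gives $\Delta_n=n^{-1/2}$.

Next, divide $[1/4,3/4]$ into $M=\lceil n^{2/(4s+1)}\rceil$ cells of width $w$, with left endpoints $y_i$. Compare $u=0$ with

$$u=\tau w^s\sum_i\xi_i\psi\{(y-y_i)/w\},$$

where the $\xi_i$ are independent uniform signs. This $u$ is admissible, $\int u=\int u^3=0$ and $\int u^2\asymp w^{2s}$. If $u'$ is an independent copy of $u$, one plus the chi-square divergence is

$$E\exp\Big(\nu\int uu'\Big)\le\exp(C\tau^4n^2w^{4s+1})\le e^{C\tau^4}.$$

This gives $\Delta_n=n^{-4s/(4s+1)}$.

*Step 2.3: spikes.* Let $\zeta$ be a smooth density supported in $(1,2)$, and let $\zeta_w(y)=w^{\sigma-1}\zeta\{(y-1/2)/w\}$. Then $\|\zeta_w\|_r\le Cw^s$, and

$$\int\zeta_w=w^\sigma,\qquad \int\zeta_w^3\asymp w^\gamma,\qquad \|\zeta_w(\cdot+t)-\zeta_w\|_r\le Cw^s\min(1,t/w). \tag{A.9}$$

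If $\sigma<4/5$, compare $u=0$ with $u=\tau\zeta_w$ for $w=n^{-1/\sigma}$. The total variation distance is at most $\nu\int u=2\tau$. This gives $\Delta_n=n^{-\alpha_2}$. If $\sigma\ge4/5$, that bound already follows from Step 2.2.

If $\sigma=4/5$, put $m=\lfloor\log_2n\rfloor$ and $\eta=(nm)^{-1/2}$. Compare

$$u_a=\tau\sum_{i=3}^m(1+a\eta2^{2i/5})\,\zeta_{2^{-i}},\qquad a=0,1 .$$

The summands have disjoint supports and their coefficients are at most 2. Summing (A.9), with $0<s<1$, shows that both functions are admissible. The exponent in (A.8) is at most $\nu\tau\eta^2m=2\tau$. Moreover, $\int(u_1-u_0)=O(\eta)$, while

$$\Psi(u_1)-\Psi(u_0)\ge3\int u_0^2(u_1-u_0)\asymp\eta m .$$

This gives $\Delta_n=(\log n/n)^{1/2}$.

*Step 2.4: priors for $\mathcal T$.* Let $(s,r)\in\mathcal T$, $\Lambda=\log n$ and $m=\lceil8\Lambda\rceil$. By the extremal property of Chebyshev polynomials, every polynomial $Q$ of degree at most $m$ satisfies

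$$|Q(0)|\le\Big(\frac{\Lambda+1}{\Lambda-1}\Big)^m\max_{[1/\Lambda,\Lambda]}|Q|\le C\max_{[1/\Lambda,\Lambda]}|Q| .$$

The Hahn–Banach and Riesz theorems give positive measures $\omega_0,\omega_1$ on $[1/\Lambda,\Lambda]$, of mass at most $C$, such that

$$\int Q\,d(\omega_1-\omega_0)=Q(0)\qquad(\deg Q\le m). \tag{A.10}$$

With $z_0$ as in (2.5), divide $[1/4,3/4]$ into $M=\lceil z_0\rceil$ cells $J_i$ of width $w$. Put

$$b=\nu w,\qquad N=\tau(Mb^3)^{1/2}.$$

Here $b\le Cn^{-1/6}$ is the expected background count in one cell. The number $N\asymp\tau n^{3/2}w\asymp\tau/\varphi_n$ grows as a power of $n$.

Under prior $a\in\{0,1\}$, let $\xi_1,\dots,\xi_M$ be i.i.d. Their law is $(N/M)x^{-3}\omega_a(dx)$ on $[1/\Lambda,\Lambda]$, with the remaining mass at zero. That remaining mass tends to one. Set

$$u=b^{-1}\sum_i\xi_i1_{J_i}.$$

For $1\le t\le3$ we have $E\sum_i\xi_i^t\le CN\Lambda^{3-t}$. For $t=r$ and $t=3$, the variance of this sum is at most $CN\Lambda^3=o(N^2)$. With probability tending to one, therefore,

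$$\|u\|_r^r\le Cwb^{-r}N\Lambda^{3-r}\le C\tau w^{2-r}n^{3/2-r}\Lambda^{3-r}=C\tau w^{2-r}z_0^{1-r\sigma}\le C\tau w^{rs}.$$

As $u$ is a step function, $\|u(\cdot+t)-u\|_r\le2\|u\|_r\min(1,t/w)^{1/r}$. Since $s<1/r$, it follows that $u$ is admissible for small $\tau$.

We have $wb^{-3}N\asymp\tau\varphi_n$. For $l=1,2$, this gives

$$E\int u^l\le C\varphi_n(b\Lambda)^{3-l}=o(\varphi_n).$$

For the cube,

$$\int u^3=wb^{-3}N\Big\{\int d\omega_a+o_P(1)\Big\}.$$

The masses of $\omega_1$ and $\omega_0$ differ by one, by (A.10). Properties 1 and 2 thus hold with $a_n=0$ and $\Delta_n=\varphi_n$.

*Step 2.5: the mixtures are close.* The cell counts are sufficient. Under prior $a$ they are i.i.d., with the law $p_a$ of a Poisson$(b+\xi_1)$ variable. Let $m_l$ be the difference between the $l$th moments of $\xi_1$ under the two priors, and put $\eta=N/M$. By (A.10),

$$|m_1|\le C\eta\Lambda^2,\qquad |m_2|\le C\eta\Lambda,\qquad m_3=\eta,\qquad m_l=0\quad(4\le l\le m).$$

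For $l>m$ we have $|m_l|\le C\Lambda^l$.

Let $\rho_l$ be the sequence with generating function $e^{b(v-1)}(v-1)^l$, so that $\rho_0$ is the Poisson$(b)$ law. Its $\ell^1$ norm is at most $2^l$. The orthogonality relation for Charlier polynomials reads

$$\sum_{x\ge0}\frac{\rho_l(x)\rho_{l'}(x)}{\rho_0(x)}=\frac{l!}{b^l}\,1\{l=l'\}.$$

Comparing generating functions gives $p_1-p_0=\sum_{l\ge1}m_l\rho_l/l!$. Write this as $D+D'$, where $D$ contains the terms with $l\le3$. Since $b\Lambda^2\to0$,

$$\sum_x\frac{D(x)^2}{\rho_0(x)}=\sum_{l=1}^3\frac{m_l^2}{l!\,b^l}\le\frac{C\eta^2}{b^3}=\frac{C\tau^2}{M}.$$

The remaining terms satisfy

$$\sum_x|D'(x)|\le C\sum_{l>m}\frac{(2\Lambda)^l}{l!}\le Ce^{-m+2e\Lambda}\le Cn^{-2}.$$

For large $n$ we have $p_0\ge\rho_0/2$. Where $|D|\ge|D'|$, it follows that $(\sqrt{p_1}-\sqrt{p_0})^2\le8D^2/\rho_0$. Elsewhere, $(\sqrt{p_1}-\sqrt{p_0})^2\le|p_1-p_0|\le2|D'|$. As $M\le Cn^{3/2}$,

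$$M\sum_x\{\sqrt{p_1(x)}-\sqrt{p_0(x)}\}^2\le C\tau^2+o(1).$$

The left side bounds the squared total variation distance between the product laws. Property 3 holds for small $\tau$, and Theorem 2.2 follows. $\square$

### A.3 Proof of Theorem 2.3

**Proof.** Let $T$ be the trace of a third-order estimator with maximal risk $R<\infty$. Put $w=n^{-3/(2+2\gamma)}$. Choose $M\asymp1/w$ translates $\zeta_{w,i}$ of $\zeta_w$ with disjoint supports in $[1/4,3/4]$. In Example 1, take

$$\phi_0=\phi_*+t(\zeta_{w,i}-w^\sigma\phi_*),\qquad 0\le t\le\tau .$$

For small $\tau$, this corresponds to an admissible $u$. Relative to $t=0$, the likelihood ratio of one observation is $1+t\eta_i$, where

$$\eta_i=1\{A=0\}\{\zeta_{w,i}(U_0)-w^\sigma\}.$$

Under $t=0$ we have $E_0\eta_i=0$, $E_0\eta_i^2\le Cw^{2\sigma-1}$, and $E_0\eta_i\eta_{i'}<0$ for $i\ne i'$.

Let $S_i$ be the coefficient of $t^3$ in the likelihood ratio of the sample, and let $\bar S$ be the average of the $S_i$. Then $E_0S_i=0$ and $E_0S_iS_{i'}=\binom n3(E_0\eta_i\eta_{i'})^3$. Consequently,

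$$E_0\bar S^2\le CM^{-1}n^3w^{6\sigma-3}\le Cn^3w^{2+2\gamma}=C .$$

Since $T$ is third-order, its bias for the trace of $V_B$ is a polynomial in $t$ of degree at most three. The bias is bounded by $CR$ on $[0,\tau]$, so its cubic coefficient is $O(R)$. By (3.1), that coefficient is

$$E_0(TS_i)-\frac{c_d^2}{d+1}\int(\zeta_{w,i}-w^\sigma\phi_*)^3 .$$

The integral is at least $cw^\gamma$ for large $n$. Averaging over $i$ gives

$$cw^\gamma\le CR+|E_0(T\bar S)|\le CR+\{\operatorname{Var}_0(T)\,E_0\bar S^2\}^{1/2}\le CR .$$

This proves Theorem 2.3. $\square$

### A.4 Proof of Theorem 2.4

**Proof.** The upper bound in (1) follows from Theorem 2.1 and Weyl's inequality. The lower bounds in Section A.2 were proved for the trace, so they apply to the vector of eigenvalues.

We use the Davis–Kahan theorem in the following form (Yu, Wang and Samworth, 2015). For symmetric matrices $V$ and $V'$, the projections onto their first $k$ eigenvectors differ by at most $C|V-V'|/\{\lambda_k(V)-\lambda_{k+1}(V)\}$. With Theorem 2.1, this gives the upper bound in (2).

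For the lower bound in (2), recall that $\Phi_0$ is bounded over admissible $u$. Fix $\phi_1$ with $\Phi_1$ so large that, for all admissible $u$, the matrix (3.1) has $\lambda_1-\lambda_2\ge1$ and $\Pi=\beta_1\beta_1^\top$ is close to $v_1v_1^\top$. Since $(v_0^\top v_1)^2=d^{-2}$, we can arrange that

$$x=v_0^\top\Pi v_0\in[1/(2d^2),\,1/2].$$

Also $\lambda_d\ge c_d^2/d$, so these laws belong to $\mathcal P'$ for large $L$. The identity $v_0^\top(I_p-\Pi)V_B\Pi v_0=0$ gives

$$\Phi_0=-\frac{1}{x(1-x)}\,v_0^\top(I_p-\Pi)\Big(\sum_{a=1}^d\Phi_av_av_a^\top\Big)\Pi v_0 .$$

Thus $\Phi_0$ is a fixed Lipschitz function of $\Pi$ on this family, and its lower bounds transfer to $\Pi$.

Part (3) is trivial if $d=p$. Otherwise, recall that (B1) implies $\Sigma_X^{-1}q(y)\in S_{Y|X}$ for almost every $y$ (Li, 1991). Let $V^{(j)}$ be the matrix (1.2) with $q$ replaced by its dyadic average $q_j$. Its range lies in $S_{Y|X}$. By Hölder's inequality and (A.1),

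$$|V^{(j)}-V_B|\le C\|q-q_j\|_3\to0$$

uniformly over $\mathcal P$. Fix $j$ so that $\lambda_d(V^{(j)})\ge1/(2L)$ throughout $\mathcal P'$. The range of $V^{(j)}$ is then exactly $S_{Y|X}$.

This matrix is a Lipschitz function of $\Sigma_X$ and of the finitely many quantities $P(Y\in I)$ and $\operatorname{Cov}(X,1\{Y\in I\})$ with $I$ of level $j$. By (B2), each of these is estimated with risk $O(n^{-1/2})$. The Davis–Kahan bound with $k=d$ completes the proof. $\square$
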